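\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BetaD}{\mathrm{Beta}}
\newcommand{\ball}{C_3^{\mathrm{ball}}}
\newcommand{\cell}{C_3^{\mathrm{cell}}}

\title{A Short Proof of a Corrected Regret Bound\\ for $C_3$ Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$C_3$ Thompson sampling shares Bernoulli rewards between nearby arms through a kernel. \citet{loh2026} claim that its expected regret on stationary $L$-Lipschitz problems in dimension $d$ is $O(L^{d/(d+2)}T^{(d+1)/(d+2)}(\log T)^{1/(d+2)})$. We show that the claim is false as stated: the regret can be linear, even after a uniform prior is added. We then prove exactly the claimed rate for two corrected versions. Both add the prior. One keeps the truncated kernel and drops the importance weights, and the other keeps the importance weights and cuts the kernel at cell boundaries. The valid arms may follow any sequence fixed in advance, with polynomially many per round. The proof is short and self-contained. One inequality for log-concave densities and a likelihood-ratio supermartingale replace the usual tail estimates, good events and gap-by-gap counting.
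\end{abstract}

\section{Introduction}

A bandit algorithm that faces infinitely many context-arm pairs has to learn about each pair from similar ones. The $C_3$ algorithm of \citet{loh2026} embeds the pairs in $[0,1]^d$, builds a Beta distribution for each valid arm from the rewards observed nearby, and plays the arm with the largest draw. Its main guarantee, Theorem~3 of that paper, is the regret bound
\begin{equation}\label{eq:rate}
\E[R_T]=O\Big(L^{\frac{d}{d+2}}\,T^{\frac{d+1}{d+2}}\,(\log T)^{\frac1{d+2}}\Big).
\end{equation}

To see what a proof must overcome, consider a good product whose first customer does not click. Its estimate drops, so it is shown less often, so the estimate is slow to recover. Bounding the cost of such bad luck is the hard part of analysing Thompson sampling. The published argument omits this cost, and for the published algorithm the cost can be linear in $T$. The theorem as printed therefore has no proof, and the algorithm has to be corrected before the argument can be simplified.

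\paragraph{Main Contributions} Theorem~\ref{thm:false} gives two counterexamples to \eqref{eq:rate}, one caused by the missing prior and one by the importance weights. The primary contribution is Theorem~\ref{thm:main}, a short proof of \eqref{eq:rate} for the corrected algorithm, with the original bandwidth and the original exponents of $L$, $T$ and $\log T$. It cites no bandit theorem and no concentration inequality.

\section{Related Works}

\subsection{Lipschitz Bandits and Kernel Posteriors}

Balancing a discretization error against the regret on a grid is a standard route to rates such as \eqref{eq:rate}; see \citet{kleinberg2004} and, for contexts and changing arm sets, \citet{slivkins2011}. Beta distributions with kernel-weighted counts are the continuous correlated Beta processes of \citet{goetschalckx2011}, and \citet{rolland2019} proved estimation rates for models of this kind. Our first corrected sampler draws from such a process, so we claim no novelty for the sampler itself.

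\subsection{Analyses of Thompson Sampling}

The closest earlier result is the $O(\sqrt{KT\log T})$ bound of \citet{agrawal2013} for $K$ Bernoulli arms. We borrow their idea of charging the underestimation of the best arm to the probability of playing it. They carry it out by bounding the expected reciprocal of a Beta tail probability, which takes sharp estimates of partial binomial sums with integer counts. For finitely many arms with changing availability, \citet{chatterjee2017} gave a logarithmic instance-dependent bound, and \citet{huang2026} gave worst-case bounds for Gaussian draws with inflated variance. These results do not treat overlapping kernel neighbourhoods.

Several of our other ingredients are also known. Splitting the regret at the largest draw is standard \citep{abeille2017}. Likelihood-ratio martingales were applied to Thompson sampling by \citet{liu2016} and \citet{jaiswal2023}, and their square roots are familiar from posterior consistency \citep{walker2004}. Our first counterexample adapts the failure of the bootstrap without pseudo-rewards \citep{osband2015,kveton2019}.

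\section{Problem Formulation}

\subsection{Stationary Bandit on an Embedding Space}

As in the analysis of \citet{loh2026}, the embedding is fixed, so a context-arm pair is a point of $S\subseteq[0,1]^d$, and the reference dataset starts empty. The mean reward $\mu:S\to[0,1]$ is $L$-Lipschitz in the Euclidean norm, with $L>0$. In round $t=1,\dots,T$, where $T\ge2$, the agent receives a nonempty set $A_t\subseteq S$ of at most $k$ valid arms. It plays $s_t\in A_t$ and observes a fresh reward $r_t\sim\mathrm{Bernoulli}(\mu(s_t))$. We write $\F_t$ for the history before round $t$.

The sets $A_t$ are arbitrary but fixed in advance. By conditioning, this covers random contexts and arms that are generated independently of the interaction.

\subsection{Objective}

Let $s_t^*$ maximize $\mu$ on $A_t$. The regret and the bandwidth are those of \citet{loh2026}:
\begin{equation}\label{eq:h}
R_T=\sum_{t=1}^T\big(\mu(s_t^*)-\mu(s_t)\big),\qquad
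h=\Big(\frac{\log T}{L^2T}\Big)^{\frac1{d+2}}.
\end{equation}
The rate in \eqref{eq:rate} equals $LhT$.

\section{Methodology}

\subsection{The Published Sampler}

Given a kernel $\kappa$ and a round $t$, the kernel mass, importance weight and reward estimate are
\[
\eta_t(s)=\sum_{i<t}\kappa(s,s_i),\qquad w(s_i)=\frac1{\eta_t(s_i)},\qquad
\hat\mu(s)=\frac{\sum_{i<t}\kappa(s,s_i)w(s_i)r_i}{\sum_{i<t}\kappa(s,s_i)w(s_i)}.
\]
$C_3$ sets $\alpha=\eta_t\hat\mu$ and $\beta=\eta_t(1-\hat\mu)$. It draws $\Theta_t(s)\sim\BetaD(\alpha(s),\beta(s))$ independently for $s\in A_t$ and plays the largest draw. The draw has mean $\hat\mu(s)$, so it is constant when $\hat\mu(s)\in\{0,1\}$. The published analysis uses the truncated radial basis function (RBF) kernel
\begin{equation}\label{eq:kernel}
\kappa(s,x)=e^{-\|s-x\|^2/(2h^2)}\,\one\{\|s-x\|\le h\}.
\end{equation}

\begin{theorem}\label{thm:false}
Let $S=[0,1]$ and $\mu(x)=(5-x)/6$, and use kernel \eqref{eq:kernel}. For all large $T$ and every $h\in(0,1/4]$, in particular for the bandwidth \eqref{eq:h}, each of the following has $\E[R_T]\ge T/150$ on some sequence of valid sets with $k=2$:
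\begin{enumerate}
\item[(i)] $C_3$ as published;
\item[(ii)] $C_3$ with draws from $\BetaD(1+\alpha,1+\beta)$.
\end{enumerate}
At the bandwidth \eqref{eq:h}, part (i) also holds for the untruncated RBF kernel.
\end{theorem}

Appendix~\ref{app:false} gives the proof. In (i), one early failure silences the best arm. In (ii), one isolated observation receives half the weight in $\hat\mu(s)$, while the Beta distribution is as narrow as if many observations had been averaged.

\subsection{Corrected Inference}

Cover $[0,1]^d$ by disjoint axis-parallel cubes of side $h/(4\sqrt d)$, and call their nonempty intersections with $S$ \emph{cells}. Cells have diameter at most $h/4$. Let $g(s)$ be the cell containing $s$, and let $K$ be the number of cells. If $h\le1$, then $K\le(5\sqrt d/h)^d$.

Both corrected samplers draw from $\BetaD(1+\alpha,1+\beta)$, with $\alpha=\beta=0$ when $\eta_t=0$. By Theorem~\ref{thm:false}(ii), one more change is needed. Either of the following is enough.
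\begin{itemize}
\item $\ball$ keeps kernel \eqref{eq:kernel} and sets $w\equiv1$.
\item $\cell$ keeps the importance weights and replaces the indicator in \eqref{eq:kernel} by $\one\{g(s)=g(x)\}$.
\end{itemize}
The second version enforces two properties that the published proof takes for granted: the Beta parameters are at least one, and a query sees only its own cell.

\begin{theorem}\label{thm:main}
For every $h>0$, both $\ball$ and $\cell$ satisfy
\begin{equation}\label{eq:explicit}
\E[R_T]\le 5LhT+35\sqrt{KT}+\sqrt{8KT\big(1+4\log(3kT^2)\big)}.
\end{equation}
With the bandwidth \eqref{eq:h}, there is a constant $c_d$ depending only on $d$ such that
\[
\E[R_T]\le c_d\sqrt{\frac{\log(kT)}{\log T}}\;L^{\frac{d}{d+2}}\,T^{\frac{d+1}{d+2}}\,(\log T)^{\frac1{d+2}}.
\]
In particular, \eqref{eq:rate} holds whenever $k$ is fixed or polynomial in $T$.
\end{theorem}

Appendix~\ref{app:main} gives the proof, and Appendix~\ref{app:cell} contains the one extra calculation needed for $\cell$. Up to $O(Lh)$, regret arises only when the winning draw falls short of the best mean or overshoots the mean of the played arm. Log-concavity bounds the shortfall in terms of a likelihood ratio and the probability of playing the best arm. Each such play shrinks the square root of the local likelihood ratio in expectation, so the resulting sum telescopes. The same ratio controls the overshoot.

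\section{Discussions}

\paragraph{The Gap in the Published Proof} In Appendix~A.3 of \citet{loh2026}, the union bound for selecting a suboptimal cell contains an additive $3$. It comes from the terms in which the best cell is underestimated. The subsequent bound of order $T^{-2}$ omits this constant. Lemma~\ref{lem:short} and Step~2 below handle the missing case.

\paragraph{What Is Simpler} The proof needs no Beta--binomial identity, tail estimate, good event, reward gap or bound on the number of plays of a suboptimal cell. It also avoids the hardest step of the classical finite-armed analysis. Indeed, taking $S$ finite and letting $h\to0$ in \eqref{eq:explicit} recovers the worst-case bound of \citet{agrawal2013}, with changing valid sets allowed and without their binomial estimates.

\paragraph{Limitations} Theorem~\ref{thm:main} concerns the corrected samplers, and it does not cover valid sets chosen in response to past rewards. The cells of $\cell$ are narrower than those in the published proof by a factor $4\sqrt d$, so its kernel is nearly constant on each cell.

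Some dependence on $k$ is unavoidable with independent draws. Each draw lies stochastically between $\BetaD(1,T)$ and $\BetaD(T,1)$, so it exceeds $1-1/(4T)$ with probability between $(4T)^{-T}$ and $1/4$. Sufficiently many inferior arms therefore beat a single best arm with probability at least $1/2$ in every round.

\section{Conclusion and Future Works}

The rate claimed for $C_3$ fails for the published algorithm. It holds, with an elementary proof, once a prior is added and the importance weights are either removed or confined to cells. It remains to find a guarantee for drifting rewards, where old samples are discarded.

\appendix
\section{Appendix}

\subsection{Proof of Linear Regret in Theorem~\ref{thm:false}}\label{app:false}

\begin{proof}[Proof of (i)]
Offer $\{0\}$, then $\{1\}$, and then $\{0,1\}$ in every later round. The first two plays are forced, so no convention for $\eta_t=0$ is needed. With probability $\frac16\cdot\frac23=\frac19$, we have $r_1=0$ and $r_2=1$. From then on $\alpha(0)=0<\alpha(1)$, so $\Theta_t(0)=0<\Theta_t(1)$ almost surely, and arm $0$ is never played again. Each round costs $1/6$, which gives $\E[R_T]\ge(T-2)/54$.

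For the untruncated kernel, let $\varepsilon=\kappa(0,1)=e^{-1/(2h^2)}$ and condition on the same event. Suppose arm $0$ has not been replayed and arm $1$ has been played $N$ times. Then $1/T\le w(0)\le1$ and $w(1)=1/(N+\varepsilon)$. Hence $\hat\mu(0)\le\varepsilon T$, $\alpha(1)\ge1/2$ and $\beta(1)\le T$. Markov's inequality gives $\Pr(\Theta_t(0)\ge x)\le\varepsilon T/x$. The draw $\Theta_t(1)$ stochastically dominates $\BetaD(1/2,T)$, whose density at $u$ is at most $Tu^{-1/2}$, so $\Pr(\Theta_t(1)\le x)\le2T\sqrt x$. Taking $x=\varepsilon^{2/3}$ shows that arm $0$ is ever replayed with probability at most $3T^2\varepsilon^{1/3}$. This tends to zero under \eqref{eq:h}.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $p=3h/4$ and $n=\lfloor(T-1)/3\rfloor$. Offer $\{0\}$ once, then $\{2p\}$ for $n$ rounds, then $\{1\}$ for $n$ rounds, and $\{p,1\}$ thereafter. Among these four points, the only nonzero kernel values between distinct points are $\kappa(p,0)=\kappa(p,2p)\ge1/2$.

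Condition on $r_1=0$, which has probability $1/6$. In the last phase, until $p$ is played, $w(0)=1$ and $w(2p)=1/n$. Thus $\hat\mu(p)\le1/2$ and $\eta_t(p)\ge n/2$, and the draw at $p$ has mean at most $1/2$.

Generate the rewards of arm $1$ in advance as independent $\mathrm{Bernoulli}(2/3)$ variables. Apply Hoeffding's inequality and a union bound over sample sizes from $n$ to $T$. With probability $1-o(1)$, the draw at $1$ has mean at least $0.64$ throughout the last phase.

By Theorem~1 of \citet{marchal2017}, a $\BetaD(a,b)$ variable deviates from its mean by at least $x$ in a given direction with probability at most $e^{-2(a+b+1)x^2}$. While both bounds on the means hold, a round therefore violates $\Theta_t(p)<0.57<\Theta_t(1)$ with probability at most $2e^{-(0.07)^2n}$. So, with conditional probability $1-o(1)$, arm $p$ is never played. The last phase has at least $n$ rounds, each costing $(1-p)/6\ge1/8$. Hence $\E[R_T]\ge(1-o(1))T/144$.
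\end{proof}

\subsection{Proof of Regret Bound in Theorem~\ref{thm:main}}\label{app:main}

For either corrected sampler, the conditional density of $\Theta_t(s)$ given $\F_t$ is
\begin{equation}\label{eq:density}
f(u)\propto\prod_{i<t}\big(u^{r_i}(1-u)^{1-r_i}\big)^{a_i},\qquad 0<u<1.
\end{equation}
Here the weights $a_i\ge0$ are proportional to $\kappa(s,s_i)w(s_i)$ and sum to $\eta=\eta_t(s)\le T-1$. This density is log-concave. It is also at most $T$, because
\begin{equation}\label{eq:sup}
\frac1{f(v)}=\int_0^1\frac{f(u)}{f(v)}\,du\ge\int_0^v\Big(\frac uv\Big)^{\eta}du+\int_v^1\Big(\frac{1-u}{1-v}\Big)^{\eta}du=\frac1{\eta+1}.
\end{equation}

The first lemma is the key step. In its application, $\Theta$ is the draw of the best arm and $Q$ is the largest competing draw.

\begin{lemma}\label{lem:short}
Let $\Theta$ have a log-concave density $f$ that is positive on $(0,1)$ and zero elsewhere. Let $Q\in[0,1]$ be independent of $\Theta$, and let $\pi=\Pr(\Theta>Q)$. For every $m\in(0,1)$,
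\[
\E\big(m-\max\{\Theta,Q\}\big)_+\le\int_0^m\min\Big\{1,\ \pi\,\frac{f(u)}{f(m)}\Big\}\,du.
\]
\end{lemma}

\begin{proof}
The right side is concave in $\pi$. By Jensen's inequality we may therefore assume that $Q$ is a constant $y$, and only $y<m$ needs proof. Any $u,v\le m$ lie between $u+v-m$ and $m$, so log-concavity gives $f(m)f(u+v-m)\le f(u)f(v)$. Let $F$ be the distribution function of $\Theta$. Integrating over $v\in(y,m)$ gives
\[
F(u)-F(u+y-m)\le\pi f(u)/f(m).
\]
The left side is also at most $1$. Its integral over $u\in(0,m)$ is $\int_y^mF=\E(m-\max\{\Theta,y\})_+$.
\end{proof}

For $u,m\in(0,1)$, define $Y_{u,m}(1)=u/m$ and $Y_{u,m}(0)=(1-u)/(1-m)$. Then \eqref{eq:density} gives $f(u)/f(m)=\prod_{i<t}Y_{u,m}(r_i)^{a_i}$.

\begin{lemma}\label{lem:step}
If $r\sim\mathrm{Bernoulli}(p)$ and $m$ lies between $u$ and $p$, then
\[
\E\,Y_{u,m}(r)\le1\qquad\text{and}\qquad\E\sqrt{Y_{u,m}(r)}\le1-(u-m)^2/2.
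\]
\end{lemma}

\begin{proof}
Moving $p$ from $m$ away from $u$ shifts probability to the smaller value of $Y_{u,m}$, so it suffices to take $p=m$. The first expectation is then $1$. With $u=\sin^2\theta$ and $m=\sin^2\theta'$ for acute angles $\theta,\theta'$, the second is $\cos(\theta-\theta')$. This is at most $\sqrt{1-(u-m)^2}\le1-(u-m)^2/2$, since $u-m=\sin(\theta-\theta')\sin(\theta+\theta')$.
\end{proof}

Fix a point $x_g$ in each cell $g$, and let
\[
U_g=\{x\in S:\|x-x_g\|\le2h\},\qquad m_g^\pm=\mu(x_g)\pm2Lh.
\]
Then $m_g^-\le\mu\le m_g^+$ on $U_g$. The last lemma separates out a part of the weights that is common to all queries in a cell.

\begin{lemma}\label{lem:weights}
There are fixed sets $B_g$ with $g\subseteq B_g\subseteq U_g$ such that, for every $t$ and $s\in g$, the weights in \eqref{eq:density} satisfy
\[
a_i=\tfrac12\one\{s_i\in B_g\}+\tfrac89b_i\quad\text{with } b_i\ge0.
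\]
Moreover, if $V:\{0,1\}\to(0,\infty)$ has mean at most $1$ under $\mathrm{Bernoulli}(\mu(x))$ for all $x\in U_g$, then
\[
\E\prod_{i<t}V(r_i)^{b_i}\le2\qquad\text{and}\qquad\E\prod_{i<t}V(r_i)^{a_i/2}\le2.
\]
\end{lemma}

\begin{proof}
Let $\psi:S\to[0,1]$ be a fixed function that vanishes outside $U_g$. By Jensen's inequality, $V(r_i)^{\psi(s_i)}$ has conditional mean at most $1$ given $\F_i$ and $s_i$. Hence
\begin{equation}\label{eq:super}
\E\prod_{i<t}V(r_i)^{\psi(s_i)}\le1.
\end{equation}
For $\ball$ we have $a_i=\kappa(s,s_i)$. Take $B_g=\{x\in S:\|x-x_g\|\le3h/4\}$. On $B_g$ we have $\|s-x\|\le h$, so $\frac12\le\kappa(s,x)\le1$. Off $B_g$ we have $\|s-x\|\ge h/2$, so $\kappa(s,x)\le e^{-1/8}\le\frac89$. Off $U_g$ the kernel vanishes. Thus both $b_i$ and $a_i/2$ have the form $\psi(s_i)$, and \eqref{eq:super} applies. Appendix~\ref{app:cell} treats $\cell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
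Let $M_t=\Theta_t(s_t)$ be the winning draw, and let $g_t=g(s_t^*)$, which is deterministic. Since cells have diameter at most $h/4$,
\begin{equation}\label{eq:split}
\mu(s_t^*)-\mu(s_t)\le5Lh+\underbrace{\big(M_t-m^+_{g(s_t)}\big)_+}_{\text{overshoot}}+\underbrace{\big(m^-_{g_t}-M_t\big)_+}_{\text{shortfall}}.
\end{equation}

\emph{Step 1: the overshoot.} Fix $t$ and $s\in A_t$. Put $m=m^+_{g(s)}>0$, $\eta=\eta_t(s)$ and $Z_{t,s}=\eta\,(\Theta_t(s)-m)_+^2$. For $m<u<1$, the function $V=e^{(u-m)^2/2}\sqrt{Y_{u,m}}$ meets the hypothesis of Lemma~\ref{lem:weights}, by Lemma~\ref{lem:step}. Since $f\le T$ by \eqref{eq:sup}, we have $f(u)\le T(f(u)/f(m))^{1/4}$. Therefore
\[
\E\big[f(u)\,e^{\eta(u-m)^2/4}\big]\le T\,\E\prod_{i<t}V(r_i)^{a_i/2}\le2T.
\]
Integrating over $u$ gives $\E e^{Z_{t,s}/4}\le1+2T\le3T$, and this is trivial if $m\ge1$. There are at most $kT$ pairs $(t,s)$, so by Jensen's inequality $Z=\max_{t,s}Z_{t,s}$ satisfies $\E Z\le4\log(3kT^2)$.

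The overshoot in round $t$ is at most $1$, and so it is at most $\sqrt{(1+Z)/(1+\eta_t(s_t))}$. At the $n$th play in a cell, $1+\eta_t(s_t)\ge n/2$ by Lemma~\ref{lem:weights}. If cell $g$ is played $N_g$ times in all, the overshoots therefore sum to at most
\[
\sqrt{1+Z}\,\sum_g\sum_{n=1}^{N_g}\sqrt{2/n}\le\sqrt{1+Z}\,\sum_g\sqrt{8N_g}\le\sqrt{8KT(1+Z)}.
\]
Taking expectations gives the last term of \eqref{eq:explicit}.

\emph{Step 2: the shortfall.} Let $f_t$ be the conditional density of $\Theta_t(s_t^*)$, and let $\pi_t=\Pr(s_t=s_t^*\mid\F_t)$. We always have $m^-_{g_t}<1$, and rounds with $m^-_{g_t}\le0$ have no shortfall. In the other rounds, apply Lemma~\ref{lem:short} conditionally on $\F_t$, with $Q=0$ if there is no competing arm. Substituting $u=m^-_{g_t}-z$ shows that the expected total shortfall is at most $\int_0^\infty H(z)\,dz$, where
\[
H(z)=\sum_{t:\,m^-_{g_t}>z}\E\min\Big\{1,\ \pi_t\,\frac{f_t(m^-_{g_t}-z)}{f_t(m^-_{g_t})}\Big\}\le T.
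\]
Fix $z>0$. For each cell with $m_g^->z$, put
\[
Y_g=Y_{m_g^--z,\,m_g^-},\qquad X_t^g=\prod_{i<t:\ s_i\in B_g}\sqrt{Y_g(r_i)}.
\]
By Lemmas~\ref{lem:step} and~\ref{lem:weights}, the density ratio in $H(z)$ equals $X_t^{g_t}W_t^{8/9}$, where $W_t=\prod_{i<t}Y_{g_t}(r_i)^{b_i}$ has mean at most $2$. Lemma~\ref{lem:step} also gives
\[
\tfrac12z^2\,\E\big[X_t^g\,\one\{s_t\in B_g\}\big]\le\E X_t^g-\E X_{t+1}^g.
\]
Summed over $t=1,\dots,T$, the right side telescopes to at most $X_1^g=1$. Now $\pi_t\le\Pr(s_t\in B_{g_t}\mid\F_t)$, so adding over the cells yields
\[
\sum_t\E\big[\pi_tX_t^{g_t}\big]\le 2K/z^2.
\]
Here and in the next display, $t$ runs over the rounds counted in $H(z)$. Put $\varepsilon=\sqrt{K/T}$. The bound $\min\{1,x\}\le x^{9/17}$ and H\"older's inequality give
\[
H(z)\le\sum_t\E\Big[\big(\pi_tX_t^{g_t}\big)^{9/17}\,W_t^{8/17}\Big]
\le\Big(\frac{2K}{z^2}\Big)^{9/17}(2T)^{8/17}=2T\Big(\frac\varepsilon z\Big)^{18/17}.
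\]
Use this for $z>\varepsilon$, and use $H(z)\le T$ for $z\le\varepsilon$. Then $\int_0^\infty H\le T\varepsilon+34T\varepsilon=35\sqrt{KT}$. With \eqref{eq:split} and Step~1, this proves \eqref{eq:explicit}.

\emph{Step 3: the bandwidth.} Take $h$ from \eqref{eq:h}, so that $h^{-d}\,T\log T=(LhT)^2$. If $h\le1$, substituting $K\le(5\sqrt d/h)^d$ in \eqref{eq:explicit} gives the stated bound. If $h>1$, every algorithm has $R_T\le\sqrt d\,LT\le\sqrt d\,LhT$.
\end{proof}

\subsection{Importance Weights Within a Cell}\label{app:cell}

The importance weight of a sample depends on later plays, so \eqref{eq:super} does not apply directly to $\cell$. We expand the weights in fixed functions to which it does apply.

\begin{proof}[Proof of Lemma~\ref{lem:weights} for $\cell$]
Take $B_g=g$. Samples outside $g$ have $a_i=b_i=0$, so we may assume that $g$ contains $N\ge1$ earlier samples. Translate its cube into $[0,\delta]^d$, where $\delta=h/(4\sqrt d)$, and write $x=\delta\xi$ with $\xi\in[0,1]^d$. Expanding the squares in $\kappa(s,x)/\sum_j\kappa(s_j,x)$ shows that $a_i=C\varphi(s_i)$ for $s_i\in g$, where $C>0$ does not depend on $i$ and
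\[
\frac1{\varphi(x)}=\sum_{j<t:\,s_j\in g}\nu_j\,e^{\langle s_j-s,\,x\rangle/h^2}
\]
for some probability vector $\nu$.

In absolute value, the Taylor coefficients of $1/\varphi-1$ in $\xi$ are at most those of $G(\xi)=e^{(\xi_1+\dots+\xi_d)/(16d)}-1$. Since $G(1,\dots,1)\le1/15$, the geometric series gives
\[
\varphi=1+\sum_{n\ne0}c_n\xi^n,\qquad|c_n|\le p_n,\qquad\sum_{n\ne0}p_n\le\tfrac1{14}.
\]
Here $n$ is a multi-index, and the $p_n$ are the nonrandom coefficients of $G/(1-G)$. In particular $\frac{13}{14}\le\varphi\le\frac{15}{14}$. Together with $e^{-1/32}N\le\sum_ia_i\le N$, this gives $\frac9{10}\le C\le\frac{14}{13}$. Splitting $c_n=c_n^+-c_n^-$ into positive and negative parts,
\[
C\varphi-\tfrac12=\Big(C-C\sum_nc_n^--\tfrac12\Big)\cdot1+\sum_nCc_n^+\,\xi^n+\sum_nCc_n^-\,(1-\xi^n).
\]
All coefficients on the right are nonnegative. They have the nonrandom upper bounds $\frac{15}{26}$, $\frac{14}{13}p_n$ and $\frac{14}{13}p_n$, whose total is at most $\frac{19}{26}$. Note that $\frac{19}{26}<\frac89$ and $\frac12(\frac{19}{26}+\frac12)<1$.

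It follows that $b_i\ge0$, and that each of $b_i$ and $a_i/2$ has the form $\sum_j\lambda_j\psi_j(s_i)$. Here the $\psi_j:S\to[0,1]$ are fixed functions vanishing outside $g$, and $0\le\lambda_j\le q_j$ for nonrandom numbers $q_j$ with $\sum_jq_j\le1$. Let $P_j=\prod_{i<t}V(r_i)^{\psi_j(s_i)}$. By the weighted AM--GM inequality, with the leftover weight placed on $1$, the product to be bounded satisfies
\[
\prod_jP_j^{\lambda_j}\le1+\sum_jq_jP_j.
\]
By \eqref{eq:super}, its expectation is at most $2$.
\end{proof}

\end{document}
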